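# Complete Compositional Reasoning for Threadwise Refinement of Finite-State Programs with Logarithmic Shared Auxiliary State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel composition theorem of Zhang et al. for succinct automata gives a sufficient condition for refinement between shared-variable concurrent programs. We prove a converse and determine its cost. For closed programs, the theorem with auxiliary variables proves exactly the *threadwise* refinements, in which each step is matched by the corresponding abstract thread. If the $n$ threads come from a fixed finite set of finite-state codes over a fixed finite memory, then $O(\log n)$ shared auxiliary bits and $O(1)$ private bits per thread always suffice. Classical completeness arguments use $\Theta(n)$ shared bits. For identical finite-state threads whose refinement holds for all $n$, the optimal number of shared bits is either $O(1)$ or $\Theta(\log n)$. Among symmetric proofs it is $r\log_2 n+O(1)$ for a computable integer $r$. Without symmetry, every rational $\alpha\ge1$ occurs as the optimal coefficient. Deciding whether such a family has proofs for all $n$ is 2EXPTIME-complete, and the decision procedure constructs them.

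## 1 Introduction

Compositional verification replaces the exponentially large state space of a concurrent program by small problems about single threads [8,10,15]. Zhang et al. [20] developed such a method for refinement. They model each thread, together with an assumption on its environment, as a succinct automaton. Their main theorem [20, Theorem 4] states that weak simulations between succinct automata compose in parallel, under compatibility and noninterference conditions.

These conditions are not necessary, and they cannot be met even for a test-and-set lock. The usual remedy is to add auxiliary variables. General completeness arguments expose the local states of all $n$ threads in shared variables [2,10]. Each "local" problem is then exponentially large again. Namjoshi [14, Section 6] asks for methods that compute only as much auxiliary state as a proof needs.

In this paper, we determine what the theorem of [20] can prove about closed programs, and how much shared auxiliary state it needs. We proceed in two directions.

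The first direction concerns completeness. With auxiliary variables, the theorem proves exactly the threadwise refinements. For finite-state threads, we show that it is enough to remember the identifiers of boundedly many threads, where the bound does not depend on $n$. Every local automaton then has polynomially many states. Merely counting the threads in each local state does not achieve this. The assertion "the count of my state is positive" is not stable, because another thread may appear to decrement that count.

The second direction concerns optimality and automation. We associate an integer, the *rank*, with each correct family of identical finite-state threads. The rank governs the size of the smallest proofs, and an algorithm computes it together with the proofs.

This paper makes four contributions, all for a fixed finite shared memory and finite local state spaces. First, we turn the composition theorem into an equivalence with threadwise refinement, using $O(\log n)$ shared auxiliary bits (Theorem 3). Second, for identical threads we show that this order is optimal unless constantly many bits suffice, and we find the exact coefficient for symmetric proofs (Theorem 4). Third, we show that for unrestricted proofs the coefficient can be any rational $\alpha\ge1$ (Theorem 5). Fourth, we generate proofs for all $n$ at once, in optimal worst-case complexity class (Theorem 6). Example 3 and Theorem 7 show what fails without finiteness and without threadwise matching.

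## 2 Related Work

*Safety Verification.* Auxiliary variables go back to Owicki and Gries [15] and Lamport [10]. Cohen and Namjoshi [2] infer them by a complete procedure, which in the worst case exposes all local states. Recording the owner of a lock is a standard device [14], and Malkis [13] gives a method that is polynomial on a class of programs with locks. Schüssele et al. [19] extract auxiliary variables from a state machine whose states describe products of sets of local states. Our certificates are an analogue of these machines for simulations. Thread modularity at level $k$ [6] and view abstraction [1] avoid auxiliary variables by using assertions about several threads, and the latter is complete for Petri nets. We keep single-thread assertions. We know of no earlier logarithmic bound for all finite-state thread codes, nor of analogues of Theorems 4 and 5, even for safety.

*Simulations.* The simulations of [20] build on RGSim [12]. The checking algorithm in [20] takes the automata and the relating invariant as given, and the environments it generates come with no completeness guarantee. Richer logics allow one thread to perform abstract steps for another [11], and completeness for linearizability has been proved in concurrent separation logic [21]. Our bounds concern the rule of [20], not those logics.

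*Counter Systems.* Several of our tools are known. Counting threads is due to German and Sistla [5], and games on such counts are studied in [17]. Vectors with $\omega$ entries, and their use as finite invariants, come from [4,9]. Lemma 3 adapts Rackoff's argument [16], which Courtois and Schmitz [3] extended to alternating systems; see [18] for sharper bounds. Our hardness result is a reduction from [3], and our undecidability result uses Jančar's technique [7]. The new steps are the translations between such vectors and single-thread proofs (Lemmas 4 and 6) and the construction for Theorem 5.

## 3 Succinct Automata

We recall the definitions of [20] in semantic form, merging the location and the local variables into one local state. We write $[n]=\{1,\dots,n\}$.

### 3.1 Syntax and Semantics

A *thread* $T$ has a set $G$ of shared states, a set $L$ of local states, and labelled steps $(g,l)\xrightarrow{\sigma}(g',l')$. The label $\tau$ is silent. The closed program $T^n$ has states $G\times L^n$ and interleaves the steps of its $n$ threads. Threads with different codes are covered by taking $L$ to be a disjoint union.

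**Definition 1.** *A succinct automaton over $T$ is given by a set $Inv\subseteq G\times L$ and relations $Env(l)\subseteq G\times G$ for $l\in L$.*

- *Its component transitions are the steps of $T$ between states of $Inv$.*
- *Its environment transitions are the pairs $(g,l)\xrightarrow{env}(g',l)$ of states of $Inv$ with $(g,g')\in Env(l)$.*

*It is faithful if no step of $T$ leaves $Inv$.*

Faithfulness says that the automaton omits no behaviour of the thread.

Fix a concrete thread $T$ and an abstract thread $\widehat T$, and put $W=G\times\widehat G$ and $P=L\times\widehat L$. We write a pair of states $(g,l),(\hat g,\hat l)$ as $(w,p)\in W\times P$. A *challenge* at $(w,p)$ is a step $(g,l)\xrightarrow{\sigma}(g',l')$. An *answer* to it is a pair $(w',p')=((g',\hat g'),(l',\hat l'))$ such that $\widehat T$ has a path from $(\hat g,\hat l)$ to $(\hat g',\hat l')$ labelled $\tau^*\sigma\tau^*$, or $\tau^*$ if $\sigma=\tau$.

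**Definition 2.** *Let $A,\widehat A$ be succinct automata over $T,\widehat T$, and let $\kappa,\iota\subseteq W\times P$. A set $\theta$ with $\kappa\subseteq\theta\subseteq\iota$ is a weak simulation for $(A,\widehat A)$ with respect to $(\kappa,\iota)$ if, for every $(w,p)\in\theta$, both states satisfy their invariants and the following hold.*

- *(a) If $(w',p)\in\iota$ arises by one environment transition of $A$ and zero or more of $\widehat A$, then $(w',p)\in\theta$.*
- *(b) Every challenge that is a component transition of $A$ has an answer in $\theta$ reached by component transitions of $\widehat A$.*

### 3.2 Parallel Composition

Automata $A_1,A_2$ are *compatible* if, whenever $(g,l_1)\in Inv_1$ and $(g,l_2)\in Inv_2$, each component transition $(g,l_1)\to(g',l_1')$ yields an environment transition $(g,l_2)\xrightarrow{env}(g',l_2)$, and symmetrically.

Sets $\iota_1,\iota_2$ are *noninterfering* if $(w,p_1),(w',p_1')\in\iota_1$ and $(w,p_2)\in\iota_2$ imply $(w',p_2)\in\iota_2$, and symmetrically.

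Parallel composition interleaves component transitions, conjoins invariants and intersects environments.

**Theorem 1 (Zhang et al. [20, Theorem 4]).** *Suppose that the $A_i$ are pairwise compatible, the $\widehat A_i$ are pairwise compatible, and the $\iota_i$ are pairwise noninterfering. If each $\theta_i$ is a weak simulation for $(A_i,\widehat A_i)$ with respect to $(\kappa_i,\iota_i)$, then the conjunction of the $\theta_i$ is a weak simulation between the parallel compositions with respect to $(\bigwedge_i\kappa_i,\bigwedge_i\iota_i)$.*

The theorem is stated in [20] for two threads. We use only its hypotheses, and Theorem 2 establishes their soundness for closed programs with $n$ threads.

### 3.3 Threadwise Refinement and Derivations

An *instance* is a triple $(T,\widehat T,\iota)$ with $\iota\subseteq W\times P$. A *position* is a tuple $(w,p_1,\dots,p_n)$. Given preconditions $\kappa_1,\dots,\kappa_n\subseteq W\times P$, a position is *initial* if $(w,p_i)\in\kappa_i$ for all $i$. We assume that an initial position exists.

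**Definition 3.** *We say that $T^n$ threadwise refines $\widehat T^n$, written $T^n\sqsubseteq\widehat T^n$, if there is a set $\Theta$ of positions, containing the initial ones, with the following property. For all $(w,p_1,\dots,p_n)\in\Theta$ and all $i$, we have $(w,p_i)\in\iota$, and every challenge at $(w,p_i)$ has an answer $(w',p')$ with $(w',p_1,\dots,p_{i-1},p',p_{i+1},\dots,p_n)\in\Theta$.*

Such a $\Theta$ is a weak simulation of $T^n$ by $\widehat T^n$. Invariance is the special case where $\widehat T$ is *trivial*, meaning that it has one state and no steps.

An *extension* of $T$ is a thread with shared states $G\times H$ and local states $L\times Z$ that satisfies two conditions. Erasing the auxiliary components maps its steps to steps of $T$. Conversely, every step of $T$ from $(g,l)$ is the image of a step from $(g,h,l,z)$, for all $h$ and $z$.

**Definition 4.** *A derivation consists of $n$ extensions of $T$ with a common set $H$, $n$ extensions of $\widehat T$ with a common set $\widehat H$, and data $A_i,\widehat A_i,\theta_i,\kappa_i^+,\iota_i^+$ over these extensions that satisfy the hypotheses of Theorem 1. We require that*

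1. *each $A_i$ is faithful;*
2. *erasure maps each $\theta_i$ into $\iota$;*
3. *each initial position is the erasure of a position satisfying all $\kappa_i^+$.*

*The size of the derivation is $|H|\cdot|\widehat H|$.*

Thus the logarithm of the size is the number of shared auxiliary bits. Our lower bounds allow arbitrary private auxiliary state. Our upper bounds use one private variable per thread, ranging over $\widehat L$.

*Example 1.* A semaphore of capacity $c\in\mathbb N\cup\{\infty\}$ has a shared counter $g$, initially $0$, and local states *out* (initial) and *in*. A thread silently enters and increments $g$ if $g<c$. It silently leaves and decrements $g$ if $g>0$. A thread that is inside when $g=0$ performs the visible action *err*. Since $g$ always equals the number of threads inside, the program threadwise refines the trivial program, with $\iota=W\times P$.

## 4 Complete Compositional Reasoning for Succinct Automata

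### 4.1 Certificates

We first reduce derivations to a combinatorial object. A *node* is a tuple $a=(w,B_1,\dots,B_n)$ with $w\in W$ and $B_i\subseteq P$. We say that $a$ lies *over* $w$. Its *box* is $\{w\}\times B_1\times\dots\times B_n$.

**Definition 5.** *A certificate is a set $\mathcal C$ of nodes whose boxes cover the initial positions, such that for all $(w,B_1,\dots,B_n)\in\mathcal C$, all $i$ and all $p\in B_i$:*

- *(C1) $(w,p)\in\iota$;*
- *(C2) every challenge at $(w,p)$ has an answer $(w',p')$ for which some node $(w',B_1',\dots,B_n')\in\mathcal C$ satisfies $p'\in B_i'$ and $B_j\subseteq B_j'$ for all $j\ne i$.*

Put $S_p(a)=\{i : p\in B_i\}$. The requirement on the new node $a'$ in (C2) then reads

$$i\in S_{p'}(a')\qquad\text{and}\qquad S_q(a)\setminus\{i\}\subseteq S_q(a')\ \text{ for all }q\in P.\tag{1}$$

**Lemma 1.** *A derivation of size $N$ induces a certificate with at most $N$ nodes over each $w\in W$.*

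*Proof.* For each extended shared pair $w^+$ with erasure $w$, form the node over $w$ in which $B_i$ is the set of erasures of all $p^+$ with $(w^+,p^+)\in\theta_i$. Conditions 2 and 3 of Definition 4 give (C1) and the covering property.

For (C2), let $(w^+,p^+)\in\theta_i$ and take a challenge at its erasure. The challenge lifts to the extension, where it is a component transition by faithfulness. Condition (b) gives an answer $(v^+,p_1^+)\in\theta_i$, whose erasure answers the original challenge.

Now let $j\ne i$ and $(w^+,q^+)\in\theta_j$. By compatibility, the concrete step yields an environment transition of $A_j$. The abstract path yields a sequence of environment transitions of $\widehat A_j$: each of them ends inside the invariant of $\widehat A_j$, so compatibility applies to the next step. Noninterference gives $(v^+,q^+)\in\iota_j^+$. By (a), $(v^+,q^+)\in\theta_j$. Hence the node of $v^+$ satisfies (C2). ∎

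A certificate is *symmetric* if it is closed under permuting $B_1,\dots,B_n$. A derivation is symmetric if its induced certificate is. This is the case when all threads carry the same annotation up to their own identifier, and identifiers are only stored and compared for equality.

**Lemma 2.** *A certificate $\mathcal C$ yields a derivation of size $|\mathcal C|$, which is symmetric if $\mathcal C$ is.*

*Proof.* Write $(g(a),\hat g(a))$ and $B_i(a)$ for the components of a node $a$. Leave $\widehat T$ unextended, and give each $\widehat A_i$ the full invariant and the full environment relation. These automata are compatible.

Extend $T$ by $H=\mathcal C$ and $Z=\widehat L$. Define $A_i$, with an environment that does not depend on the local state, by

$$Inv_i=\{(g,a,l,z): g=g(a),\ (l,z)\in B_i(a)\},$$
$$Env_i=\{((g,a),(g',a')) : B_i(a)\subseteq B_i(a')\}.$$

In a state of $Inv_i$, a step $(g,l)\to(g',l')$ is a challenge at $((g,\hat g(a)),(l,z))$. Fix an answer $((g',\hat g'),(l',z'))$ and a node $a'$ as in (C2), and let the extended step assign $a:=a'$ and $z:=z'$. Outside $Inv_i$, steps leave $a$ and $z$ unchanged. By (C2), the $A_i$ are faithful and pairwise compatible.

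Let every $\iota_i^+$ be the predicate $\hat g=\hat g(a)$. It is the same for all threads and mentions only shared variables, so noninterference holds. Put

$$\theta_i=Inv_i\wedge\iota_i^+\wedge(z=\hat l),\qquad \kappa_i^+=\theta_i\wedge\kappa_i.$$

Condition (a) holds because environment transitions end in $Inv_i$ and preserve local states. Condition (b) holds by the choice of answers. Conditions 2 and 3 of Definition 4 follow from (C1) and the covering property.

The induced certificate consists of $\mathcal C$ and possibly some nodes with all $B_i$ empty. This gives the claim on symmetry. ∎

The two lemmas identify the scope of Theorem 1. The completeness half below is the classical argument of exposing all local states.

**Theorem 2.** *For every instance, finite or not, a derivation exists if and only if $T^n\sqsubseteq\widehat T^n$.*

*Proof.* The union of the boxes of a certificate satisfies Definition 3. Conversely, given $\Theta$, the nodes $(w,\{p_1\},\dots,\{p_n\})$ with $(w,p_1,\dots,p_n)\in\Theta$ form a certificate. Apply Lemmas 1 and 2. ∎

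### 4.2 Completeness with Logarithmic Auxiliary State

The derivation just constructed can have size $|W||P|^n$. We now make the size polynomial in $n$. From here on the instance is *finite*, meaning that $W$ and $P$ are finite. Put

$$d=|P|,\qquad M=(|W|+1)^{(d+1)!}.$$

A *configuration* is a pair $x=(w,u)$ with $u:P\to\mathbb N\cup\{\omega\}$. We use the following terms.

- $\Delta(u)=\{p:u(p)=\omega\}$, and the *weight* of $x$ is the sum of the finite entries of $u$.
- $(w,u')$ *dominates* $(w,u)$ if $u'\ge u$ pointwise.
- $x$ is *bad* if $u(p)>0$ for some $p$ with $(w,p)\notin\iota$.
- A *move* from $x$ consists of some $p$ with $u(p)>0$ and a challenge at $(w,p)$. Each answer $(w',p')$ gives an *outcome* $(w',u-e_p+e_{p'})$, where $e_p$ is a unit vector and $\omega\pm1=\omega$.
- The configuration *of a position* counts its threads in each $p\in P$.

Let $X_0$ be the set of bad configurations. Let $X_{t+1}$ consist of $X_t$ and all configurations having a move whose outcomes all lie in $X_t$. A configuration is *losing* if it lies in some $X_t$, and *winning* otherwise. A move has finitely many outcomes, so every move from a winning configuration has a winning outcome.

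By induction on $t$, no position in a set $\Theta$ as in Definition 3 has its configuration in $X_t$. Hence all these configurations are winning.

**Lemma 3.** *If $x=(w,u)$ is winning and $u(p)\ge M$, then the configuration $x[p\mapsto\omega]$ is winning.*

*Proof.* Induction on $t$ gives two facts. First, $X_t$ is upward closed under domination. Second,

$$\text{if } u(p)>t,\text{ then } x[p\mapsto\omega]\in X_t\text{ implies }x\in X_t.\tag{2}$$

For (2), note that the two configurations have the same support and the same moves, and that a move lowers $u(p)$ by at most one.

Put $M_k=(|W|+1)^{(k+1)!}$. We show by induction on $k$ that every losing configuration with $k$ finite entries lies in $X_{M_k-1}$. Moves preserve $\Delta(u)$, so we fix this set and restrict the chain $X_0\subseteq X_1\subseteq\cdots$ accordingly. Once two consecutive members of the restricted chain agree, it is constant.

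For $k=0$ there are $|W|$ configurations, and the claim follows. Let $k\ge1$, and let $x$ be losing with a finite entry $u(p)\ge M_{k-1}$. Then $x[p\mapsto\omega]$ is losing, so it lies in $X_{M_{k-1}-1}$. By (2), so does $x$. Hence at most $|W|M_{k-1}^k$ configurations enter the chain after index $M_{k-1}-1$. The claim follows from

$$M_{k-1}+|W|M_{k-1}^k\le M_{k-1}^{k+1}=M_k.$$

Finally, in the situation of the lemma, a losing $x[p\mapsto\omega]$ would lie in $X_{M-1}$. By (2), $x$ would be losing. ∎

**Definition 6.** *A schema is a set $\mathcal S$ of configurations, none of them bad, such that every move from a member has an outcome dominated by a member. Its weight is the supremum of the weights of its members.*

Let $\mathcal S_*$ be the set of winning configurations whose finite entries are below $M$. By Lemma 3, every winning configuration is dominated by a member of $\mathcal S_*$. So $\mathcal S_*$ is a schema, of weight at most $dM$.

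A schema speaks about numbers of threads. To obtain single-thread assertions, we allow every thread to be in any state of $\Delta(u)$, and we keep a table naming the threads that may be elsewhere.

**Lemma 4.** *Suppose that a schema $\mathcal S$ of weight at most $k$ dominates the configurations of all initial positions. Then there is a symmetric certificate with at most $|W|2^d(1+nd)^k$ nodes.*

*Proof.* Take $(w,u)\in\mathcal S$ and a partial function $f:[n]\rightharpoonup P\setminus\Delta(u)$ with $|f^{-1}(q)|\le u(q)$ for all $q$. Form the node over $w$ with

$$B_i=\begin{cases}\Delta(u)\cup\{f(i)\}&\text{if } f(i)\text{ is defined},\\ \Delta(u)&\text{otherwise.}\end{cases}$$

The set of all such nodes is symmetric. A node is determined by $w$, $\Delta(u)$ and at most $k$ pairs $(i,f(i))$, which gives the bound. Condition (C1) holds because no member of $\mathcal S$ is bad. An initial position dominated by $(w,u)$ is covered by setting $f(i)=p_i$ whenever $p_i\notin\Delta(u)$.

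For (C2), take $p\in B_i$ and a challenge at $(w,p)$. Since $u(p)>0$, there are an answer $(w',p')$ and a member $(w',u')\in\mathcal S$ with $u'\ge u-e_p+e_{p'}$. In particular, $\Delta(u)\subseteq\Delta(u')$. Obtain $f'$ from $f$ by setting the entry of $i$ to $p'$ and then deleting all entries with values in $\Delta(u')$.

Let $q\notin\Delta(u')$. If $q=p$, then $p\notin\Delta(u)$, so the overwritten entry was $f(i)=p$. Therefore

$$|f'^{-1}(q)|\le u(q)-e_p(q)+e_{p'}(q)\le u'(q).$$

So $(w',u')$ and $f'$ define a node, and $p'\in B_i'$. For $j\ne i$, the value $f(j)$, if defined, is either kept or lies in $\Delta(u')$. Hence $B_j\subseteq B_j'$. ∎

We obtain our main result.

**Theorem 3.** *Fix a finite instance. For every $n$ and all preconditions $\kappa_1,\dots,\kappa_n$, the following are equivalent.*

1. *$T^n\sqsubseteq\widehat T^n$.*
2. *There is a derivation.*
3. *There is a symmetric derivation of size at most $|W|2^d(1+nd)^{dM}$, with one private auxiliary variable over $\widehat L$ per thread.*

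*In particular, $O(\log n)$ shared auxiliary bits suffice.*

*Proof.* Under 1, the configurations of the initial positions are winning, so $\mathcal S_*$ dominates them. Lemmas 4 and 2 give 3. Clearly 3 implies 2, and 2 implies 1 by Theorem 2. ∎

The theorem does not assume that the refinement holds for any other value of $n$.

*Example 2.* For the semaphore with finite capacity $c$, the configurations $(g;\ out\mapsto\omega,\ in\mapsto g)$ with $0\le g\le c$ form a schema of weight $c$. It yields derivations of size $O(n^c)$. For $c=1$, the table $f$ is the familiar owner variable of a lock.

*Example 3.* Every derivation for the semaphore has size at least $\binom ng$, for each integer $g\le\min(c,n)$.

To see this, consider the induced certificate. A node over $0$ has $S_{in}=\emptyset$, since *err* has no answer. Applying (1) to a leaving step shows by induction that every node over $g$ has $|S_{in}|\le g$. Letting any $g$ threads enter from an initial node gives a node over $g$ whose set $S_{in}$ contains them. So there are at least $\binom ng$ nodes over $g$, and Lemma 1 gives the bound.

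For finite $c$, the optimal size is therefore $\Theta(n^c)$. For $c=\infty$, taking $g=\lfloor n/2\rfloor$ shows that $n-O(\log n)$ bits are necessary. Thus the logarithmic bound fails with one unbounded shared counter.

### 4.3 Optimality

We now consider a *family*: a finite instance with one nonempty precondition $\kappa$, used by all threads and for all $n$. Put $\kappa(w)=\{p:(w,p)\in\kappa\}$. For each $w$ with $\kappa(w)\ne\emptyset$, the *start configuration* $x_w$ lies over $w$ and has entry $\omega$ on $\kappa(w)$ and $0$ elsewhere.

**Definition 7.** *The rank $r$ of a family is the least weight of a schema that dominates all start configurations. If there is no such schema, then $r=\infty$.*

**Lemma 5.** *We have $T^n\sqsubseteq\widehat T^n$ for all $n$ if and only if $r$ is finite. In that case $r\le dM$.*

*Proof.* If $r$ is finite, apply Lemmas 4 and 2 and Theorem 2. Conversely, an initial position over $w$ with $M$ threads in each state of $\kappa(w)$ has a winning configuration. By Lemma 3, $x_w$ is winning, so $x_w\in\mathcal S_*$. ∎

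Schemas of bounded weight are found by a fixed point iteration. For $\rho\ge1$, let $V_0$ be the finite set of configurations of weight less than $\rho$ that are not bad. Put

$$V_{s+1}=\{x\in V_s:\text{every move from }x\text{ has an outcome dominated by a member of }V_s\}.\tag{3}$$

With $D=|V_0|$, the set $V_D=V_{D+1}$ is the largest schema of weight less than $\rho$.

For a lower bound we must handle arbitrary certificates, in which a set $S_p(a)$ may be neither small nor everything. We compare these sets with a chain of sets of threads.

**Lemma 6.** *Let $1\le\rho\le r<\infty$ and $K=D+\rho$. For a node $a$ and $J\subseteq[n]$, let $Y(a,J)$ be the union of those sets $S_p(a)\cap J$ that have fewer than $K$ elements. Then for every certificate $\mathcal C$ and every chain $J_0\subseteq\dots\subseteq J_d\subseteq[n]$ with $|J_0|\ge dK$, there are $a\in\mathcal C$ and $t<d$ such that*

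$$|Y(a,J_{t+1})\cap J_t|\ge\rho.$$

*Proof.* Suppose not. Say that a configuration $(w,u)$ is *$s$-realized* by a node $a\in\mathcal C$ over $w$ if, with $t=|\Delta(u)|$:

- (i) $|S_p(a)\cap J_t|\ge s+\rho$ for all $p\in\Delta(u)$;
- (ii) there are pairwise disjoint sets $F_p\subseteq S_p(a)\cap J_t$ with $|F_p|=u(p)$, for $p\notin\Delta(u)$.

We claim that for $s\le D$, every $s$-realized configuration of weight less than $\rho$ lies in $V_s$. For $s=0$ this follows from (C1).

Let $s<D$, and let $(w,u)$ have weight less than $\rho$ and be $(s+1)$-realized by $a$. It is also $s$-realized, so it lies in $V_s$. Take a move at $p$. If $p\notin\Delta(u)$, choose $i\in F_p$. Otherwise choose $i\in S_p(a)\cap J_t$ outside all the sets $F_q$, which is possible by (i). Applying (C2) to thread $i$ gives an answer $(w',p')$ and a node $a'$.

By (1), the outcome $(w',u')$ is $s$-realized by $a'$. Indeed, each set in (i) loses at most the thread $i$. For (ii), remove $i$ from $F_p$ if $p\notin\Delta(u)$, and then add it to $F_{p'}$ if $p'\notin\Delta(u)$. If the outcome has weight less than $\rho$, it lies in $V_s$ by induction.

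Otherwise its weight is exactly $\rho$, and so $t<d$. The updated sets $F_q$ contain $\rho$ threads of $J_t$. By our supposition, one of these threads, say in $F_q$, lies outside $Y(a',J_{t+1})$. Hence

$$|S_q(a')\cap J_{t+1}|\ge K\ge s+\rho.$$

The configuration $(w',u'[q\mapsto\omega])$ has $t+1$ infinite entries. Since $J_t\subseteq J_{t+1}$, it is $s$-realized by $a'$. Its weight is less than $\rho$, so it lies in $V_s$, and it dominates the outcome. Thus $(w,u)\in V_{s+1}$, which proves the claim.

Now take a start configuration $x_w$. Since $|J_0|\ge dK$, some initial position over $w$ has at least $K$ threads of $J_0$ in each state of $\kappa(w)$. A node covering this position $D$-realizes $x_w$. So the schema $V_D$ contains all start configurations, and $r<\rho$. This is a contradiction. ∎

Three choices of the chain give three lower bounds. Let $N(n)$ be the least size of a derivation for $n$ threads, and $N_{\rm sym}(n)$ the least size of a symmetric one. Asymptotic constants depend on the family.

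**Theorem 4.** *Suppose that a family satisfies $T^n\sqsubseteq\widehat T^n$ for all $n$, and let $r$ be its rank.*

1. *$N_{\rm sym}(n)=\Theta(n^r)$.*
2. *If $r\ge1$, then $N(n)=\Omega(n^{\max(1,\,r/d)})$ and $N(n)=O(n^r)$.*

*Hence the optimal number of shared auxiliary bits is $O(1)$ if $r=0$, and $\Theta(\log n)$ otherwise.*

*Proof.* The upper bounds follow from Lemmas 4 and 2. Let $r\ge1$. By Lemma 1, a derivation of size $N$ induces a certificate $\mathcal C$ with $|\mathcal C|\le|W|N$, so it suffices to bound $|\mathcal C|$ from below. Note that $K$ does not depend on $n$, and that $|Y(a,J)|<dK$ always holds.

*The symmetric bound.* Apply Lemma 6 with $\rho=r$ and all $J_t=[n]$. Some $Y(a,[n])$ has size $y$ with $r\le y<dK$. By symmetry, every $y$-subset of $[n]$ equals $Y(a',[n])$ for some $a'\in\mathcal C$. So $|\mathcal C|\ge\binom ny\ge\binom nr$ for $n\ge2dK$.

*The linear bound.* Take $\rho=1$, $J_d=[n]$ and $J_t=J_{t+1}\setminus\bigcup_{a\in\mathcal C}Y(a,J_{t+1})$. The conclusion of Lemma 6 fails for this chain, so $|J_0|<dK$. Hence $n<dK+d^2K|\mathcal C|$.

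*The bound $n^{r/d}$.* Take $\rho=r$, $n\ge8dK$ and $\varepsilon=(8dK/n)^{1/d}$. Put $J_d=[n]$, and form $J_t$ by keeping each element of $J_{t+1}$ independently with probability $\varepsilon$. Then $|J_0|$ is binomial with mean $8dK$. By Chebyshev's inequality, $|J_0|\ge dK$ with probability at least $1/2$.

For fixed $a$, $t$ and $J_{t+1}$, the probability that $J_t$ contains $r$ elements of $Y(a,J_{t+1})$ is at most $(dK\varepsilon)^r$. Lemma 6 and the union bound give $d\,|\mathcal C|\,(dK\varepsilon)^r\ge1/2$. So $|\mathcal C|=\Omega(n^{r/d})$. ∎

One might expect symmetric programs to have optimal proofs that are symmetric. This is false, because it can pay to remember only part of a thread identifier. The following theorem is proved in Appendix A.1.

**Theorem 5.** *For all integers $c,m\ge1$, there is a family with trivial $\widehat T$ and finite rank $r\ge c+1$ such that $N(n)=\Theta(n^{1+c/m})$.*

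Together with the lock of Example 3, this shows that for every rational $\alpha\ge1$ some family needs exactly $\alpha\log_2n+O(1)$ shared bits.

*Example 4.* Take $m=c$. Then $2\log_2n+O(1)$ bits suffice, while symmetric derivations need at least $(c+1)\log_2n-O(1)$ bits. So the divisor $d$ in Theorem 4 cannot be replaced by an absolute constant.

## 5 Automatic Verification of Succinct Automata

### 5.1 Generation of Derivations

Algorithm 1 takes a family with explicitly listed states and steps. It returns one schema, independent of $n$. From this schema, Lemmas 4 and 2 construct the auxiliary updates, invariants, environments and local simulations for any $n$.

---

**Algorithm 1:** Generating a Schema of Least Weight

1. **for** $\rho=1,\dots,dM+1$ **do**
2. &emsp; compute the fixed point $V_D$ of (3)
3. &emsp; **if** $V_D$ dominates all start configurations **then return** the rank $\rho-1$ and $V_D$
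4. **return** "threadwise refinement fails for some $n$"

---

The algorithm is correct by Lemma 5. By Theorem 4, its derivations are optimal among symmetric ones, up to an additive constant number of bits. Each round handles at most $|W|(\rho+1)^d$ configurations, so the running time is doubly exponential in the input size. Appendix A.2 supplies the lower bounds in the next theorem.

**Theorem 6.** *Deciding whether a family has a derivation for every $n$ is 2EXPTIME-complete. Moreover, for some $\delta>0$ there are infinitely many families of finite rank with $r/d\ge2^{2^{s^\delta}}$, where $s$ is the input size.*

By Theorem 4, a doubly exponential coefficient of $\log n$ in Theorem 3 is therefore unavoidable, even without symmetry.

### 5.2 Refinement Checking beyond Threadwise Simulations

In an ordinary weak simulation of $T^n$ by $\widehat T^n$, any abstract threads may take part in matching a step. Our results cannot be extended to an effective method for this relation, as Appendix A.3 shows.

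**Theorem 7.** *The set of families for which $T^n$ is weakly simulated by $\widehat T^n$ for all $n$ is not recursively enumerable. Hence this property has no sound and complete proof system with finite, effectively checkable proofs.*

## 6 Conclusions and Future Work

For closed programs, the composition theorem for succinct automata with auxiliary variables characterizes threadwise refinement. For fixed finite-state codes and memory, logarithmically many shared bits suffice. For identical threads, Algorithm 1 answers Namjoshi's question up to an additive constant among symmetric proofs, and up to a factor $d$ in the leading coefficient among all proofs.

The worst-case constants are large, and we have not implemented the algorithm. We also leave open whether $\log N(n)/\log n$ always converges, and whether its limit is then rational or computable.

## A Remaining Proofs

### A.1 Proof of Theorem 5

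Put $\alpha=(c+m)/m$. For $0\le j\le m$, put $k_j=c+j$ and $\xi_j=\alpha j/k_j$. Then $0=\xi_0<\dots<\xi_m=1$, and

$$k_j\xi_j-(k_j-1)\xi_{j-1}=\alpha\qquad(1\le j\le m).\tag{4}$$

***The Program.*** The abstract thread is trivial and $\iota=W\times P$, so we identify $W$ with $G$ and $P$ with $L$. The local states form layers $Q_0=\{q_0\}$ and $Q_j=\{q_{j,1},\dots,q_{j,k_j}\}$ for $1\le j\le m$.

Shared states are triples $(j,q,e)$ with $1\le j\le m+1$ and $q\in Q_{j-1}$. Here $0\le e\le k_j$ if $j\le m$, and $e\in\{0,1\}$ if $j=m+1$. Initially the shared state is $(1,q_0,0)$ and all threads are at $q_0$. The steps are as follows, and all but the last are silent.

- *Advance.* At $(j,q,e)$ with $j\le m$ and $e<k_j$, a thread at $q$ goes to $q_{j,e+1}$ and writes $(j,q,e+1)$.
- *Select.* At $(j,q,k_j)$ with $j\le m$, a thread at any $q'\in Q_j$ stays there and writes $(j+1,q',0)$.
- *Leave.* At $(m+1,q,0)$, a thread at $q$ goes to $q_0$ and writes $(m+1,q,1)$.
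- *Fail.* At $(m+1,q,1)$, a thread at $q$ performs *err*.

A silent challenge has exactly one answer, and *err* has none.

***Upper Bound.*** Give the threads distinct identifiers of $\lambda=\lceil\log_2n\rceil$ bits. A *$j$-block* is a class of threads that agree on the first $\lceil\xi_j\lambda\rceil$ bits. The only $0$-block is $[n]$, and $m$-blocks are singletons. We describe nodes by their sets $S_p$.

- Over $(j,q,e)$ with $j\le m$, take a node for each $(j-1)$-block $E$ and each sequence of $j$-blocks $E_1,\dots,E_e\subseteq E$. It has $S_q=E$ and $S_{q_{j,f}}=E_f$ for $f\le e$. The other states in layers below $j$ have $S_p=[n]$. All remaining sets are empty.
- Over $(m+1,q,0)$, take a node for each singleton $S_q$, with all other sets equal to $[n]$.
- Over $(m+1,q,1)$, take the node with $S_q=\emptyset$ and all other sets equal to $[n]$.

We check (1). After *Advance* by thread $i$, append the $j$-block of $i$. After *Select* at $q_{j,f}$, pass to the node over $(j+1,q_{j,f},0)$ with $S_{q_{j,f}}=E_f$. In both cases no set shrinks. *Leave* removes only the moving thread from a set, and *Fail* is enabled in no node. The initial position is covered, so this is a certificate.

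By (4), stage $j\le m$ has $O(n^{\xi_{j-1}+k_j(\xi_j-\xi_{j-1})})=O(n^\alpha)$ nodes. The last stage has $O(n)$ nodes. Lemma 2 gives $N(n)=O(n^\alpha)$, and the rank is finite by Theorem 2 and Lemma 5.

***Lower Bound.*** Let $\mathcal C$ be a certificate, with $n$ large. A *$j$-source* is a subset of $S_q(a)$ for some $a\in\mathcal C$ over some $(j+1,q,0)$. Put $s_0=\lceil2^{-m}n\rceil$ and $s_j=\lceil2n^{1-\xi_j}\rceil$ for $1\le j\le m$. Consider the statements

$$(P_j)\qquad\text{every }U\subseteq[n]\text{ with }|U|\ge2^{j-m}n\text{ contains a }j\text{-source of size }s_j.$$

Statement $(P_0)$ holds, because $[n]$ is a $0$-source. Statement $(P_m)$ fails. Indeed $s_m=2$, and after one of two threads in an $m$-source performs *Leave*, (1) would allow the other to perform *Fail*. Choose $j$ such that $(P_{j-1})$ holds and $(P_j)$ fails. Let $U$ witness the failure, and write $k=k_j$.

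Using $(P_{j-1})$, remove disjoint $(j-1)$-sources of size $s_{j-1}$ from $U$ until fewer than $2^{j-1-m}n$ threads remain. The removed sources cover at least $2^{j-1-m}n$ threads. Since $s_{j-1}\to\infty$, there are

$$\Omega\big(n\,s_{j-1}^{k-1}\big)$$

tuples $(i_1,\dots,i_k)$ of distinct threads lying in one removed source. For each tuple, let these threads perform *Advance* in order. By (1), we reach a node $a$ over some $(j,q,k)$ with $i_f\in S_{q_{j,f}}(a)$ for all $f$.

Each set $S_{q_{j,f}}(a)$ is a $j$-source, as we see by applying (1) to *Select* by $i_f$. So it meets $U$ in fewer than $s_j$ threads. One node therefore accounts for fewer than $s_j^k$ tuples. By (4),

$$|\mathcal C|=\Omega\big(n^{1+(k-1)(1-\xi_{j-1})-k(1-\xi_j)}\big)=\Omega(n^\alpha).$$

Lemma 1 gives $N(n)=\Omega(n^\alpha)$.

***Rank.*** Suppose that a schema of weight at most $c$ dominates the start configuration. We show by induction on $j\le m$ that it has a member over some $(j+1,q,0)$ with $u(q)=\omega$. This is clear for $j=0$.

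From such a member for $j-1$, play *Advance* $k_j$ times, passing to a dominating member each time. The member reached is positive on all $k_j>c$ states of $Q_j$. So one of these entries is $\omega$, and we play *Select* there.

For $j=m$, playing *Leave* keeps $u(q)=\omega$. Then *Fail* is a move with no outcome, a contradiction. Hence $r\ge c+1$. ∎

### A.2 Proof of Theorem 6

Courtois and Schmitz [3] proved that it is 2EXPTIME-complete to decide whether a labelled vector addition system with states $\mathcal V$ is simulated by a finite transition system $\mathcal F$, from given initial states. We reduce this problem to ours, assuming that neither system uses the label $\tau$.

The abstract thread has one local state and runs $\mathcal F$ on its shared state. We take $\iota=W\times P$.

The concrete thread has an initial local state *idle*, and a state $(j,t)$ for each counter $j$ and each bit position $t$ of the numbers in the input. A thread at $(j,t)$ represents $2^t$ units of counter $j$. The shared state holds the control state of $\mathcal V$ and sequences the steps of the following macros, one macro at a time. Each silent step moves one thread to or from *idle*.

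- An initial silent macro loads the initial counter values.
- At each control state, silent macros exchange one thread at $(j,t+1)$ for two at $(j,t)$, and conversely.
- For each rule, a macro silently removes and adds threads according to the binary digits of the negative and positive entries of its update. An idle thread then emits the label of the rule and sets the new control state.

The construction has polynomial size. Suppose that $\mathcal F$ simulates $\mathcal V$. Completed exchanges preserve the counter values, and each completed rule macro is a legal step of $\mathcal V$. So for every $n$ we may answer silent steps by standing still, and visible steps according to the simulation.

Suppose that $\mathcal F$ does not simulate $\mathcal V$. Since $\mathcal F$ is finite, the challenger wins the simulation game within a bounded number of rounds. The counters stay bounded during these rounds. For large $n$, the program $T^n$ can follow this strategy, using exchanges to obtain the denominations that each rule needs. So the refinement fails. With Theorem 2, this proves hardness.

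For the second assertion, suppose that for every $\delta>0$ all but finitely many families of finite rank have $r<d\,2^{2^{s^\delta}}$. Stopping Algorithm 1 at this bound, and treating the exceptions by table lookup, decides the problem in time $2^{\mathrm{poly}(s)\,2^{s^\delta}}$ for every rational $\delta>0$. By hardness, every language in 2EXPTIME would then be decidable in time $O(2^{2^\ell})$ on inputs of length $\ell$. This contradicts the time hierarchy theorem. ∎

### A.3 Proof of Theorem 7

Take a deterministic two-counter machine started with zero counters, and let $\iota=W\times P$. Both threads keep the control state of the machine in their shared state. Their local states are *idle* (initial), $c_1$ and $c_2$.

In $T$, the actions $inc_j$ and $dec_j$ follow the machine and move a thread from *idle* to $c_j$ and back, respectively. At a test of counter $j$, any thread may take the zero branch with action $zero_j$, without any check. At the halting state, any thread may perform *halt*.

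The thread $\widehat T$ has the same steps except *halt*. In addition, at a test of counter $j$, a thread at $c_j$ may perform $zero_j$ and set the shared state to $\top$. At $\top$, every action, including *halt*, is enabled forever.

If the machine does not halt, then $\widehat T^n$ copies $T^n$ until the latter takes a zero branch with a nonzero counter. It then moves to $\top$. This is a simulation for every $n$.

If the machine halts, then for large $n$ the program $T^n$ can perform its correct run followed by *halt*. Along this trace $\widehat T^n$ has the same control states and counts, so it cannot reach $\top$ and cannot match *halt*.

Thus non-halting reduces to the stated property. ∎
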